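\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{State and Input Constrained MRAC under Matched Uncertainty: A Feasibility Margin That Depends Only on the Plant Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adaptive controller can respect limits on the state and the input only if they could be respected with the plant known. This paper determines how much more is needed. The setting is a linear time-invariant plant of order $n$ with exactly measured state, known input matrix, matched parametric uncertainty with a known but arbitrarily large bound, and a matched disturbance. A model reference adaptive controller (MRAC) is constructed that satisfies both constraints and drives the tracking error to zero. It requires that the true plant could be kept within a fraction $1/C$ of the limits, and that the reference and the disturbance use no more than that fraction. The best $C$ valid for all problems of order $n$ is shown to be $2^{\Theta(n)}$. Thus one margin serves for every parameter bound, every spread of time scales and every degree of controllability. Any fraction below one suffices if the relative disturbance is below a threshold that depends only on $n$ and that fraction. With unmatched disturbances, no finite $C$ exists even for $n=3$.
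\end{abstract}

\section{Introduction}
Actuators deliver limited effort and plants tolerate limited excursions, whether or not an accurate model is available. Model reference adaptive control (MRAC) \cite{NA} copes with unknown parameters, but its transients are not tied to prescribed limits. A designer who has sized the actuator for a known plant therefore needs to know how much reserve to add when the plant is unknown.

State constraints have been treated with barrier Lyapunov functions \cite{Tee} and adaptive barrier functions \cite{Lopez}. Input constraints have been treated with an auxiliary error signal \cite{KA} and by modifying the reference \cite{LH}. Ghosh and Bhasin \cite{GB} combined a barrier with a saturated law, and proposed that the existence of a feasible control should be enough for an adaptive controller to satisfy both constraints. Such a hypothesis is attractive because it concerns the true plant alone.

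Later designs rely on sufficient conditions tied to a particular controller \cite{CSN,AA}. In the offline test of \cite{CSN}, for instance, the required input grows with the product of the parameter bound and the state bound. Exact conditions are available for a barrier-based governor when the plant is known \cite{YHA}. These results leave open whether a large uncertainty really calls for a large actuator.

Related questions arise in learning-based control. Short test inputs are used in \cite{Ornik}, and models consistent with the data are selected online in \cite{Ho}. In discrete time, learning can be exponentially costly in the dimension or the controllability index \cite{CH,Tsiamis}. The upper bounds in \cite{CH,Tsiamis} also depend on system norms and on controllability constants.

The main contribution of this paper is a margin free of all such quantities. For matched uncertainty with a known bound, matched disturbances, a known input matrix and exact state measurement, let $C_n$ be the factor by which feasibility must be strengthened for plants of order $n$. It is proved that
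\begin{equation}
\tfrac14\,\ee^{(n-2)/5}\le C_n\le c^n(1+c^n),\qquad n\ge3,\label{main}
\end{equation}
where $c$ is an absolute constant. To our knowledge, even the finiteness of $C_n$ is new. The same design works arbitrarily close to the feasibility limit when the relative disturbance is below a plant-independent threshold. It is also shown that no bound of this kind survives unmatched disturbances.

The difficulty is that a noisy record says little about horizons much longer than itself, while the plant may have widely separated time scales. The controller therefore learns in stages of geometrically increasing length. The number of stages is not bounded in terms of $n$, so no loss may be carried from one stage to the next. This is achieved by always planning from the \emph{initial} state, and then steering from the old plan onto the new one.

Section II states the problem and the preliminary estimates. Section III presents the controller and its guarantee. Section IV gives the lower bounds, and Section V concludes.

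\section{Problem Formulation}
The Euclidean norm and its induced norm are written $\|\cdot\|$. Bounds on measurable signals hold almost everywhere. For a signal $f$ on $[0,\infty)$ and a rational matrix $H$, put
\[
\|f\|_\sigma=\sup_{t\ge0}\ee^{-\sigma t}\|f(t)\|,\qquad
[H]_\sigma=\sup_{\re s=\sigma}\|H(s)\|.
\]
If $H$ is proper and stable, then $[H]_\sigma$ is nonincreasing in $\sigma\ge0$, and $Hf$ denotes the zero-state response to $f$. Both $p\lesssim q$ and $p=\mathcal O(q)$ mean that $p\le C^nq$ for some absolute constant $C$.

\subsection{Problem Statement}
The plant and the reference model are
\begin{align}
\dot x&=Ax+B(u+d),\label{plant}\\
\dot x_r&=A_rx_r+B_rr.\label{ref}
\end{align}
The state $x\in\R^n$ is measured and starts at $x_0$. The input is $u\in\R^m$, and $d$ is an unknown measurable disturbance. The matrix $A$ is unknown, while $B$, $A_r$ and $B_r$ are known. Further, $B$ has full column rank, $A_r$ is Hurwitz, and $r$ is bounded and piecewise continuous.

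\textbf{State Constraint:} $\|x(t)\|\le\beta$ at all times.

\textbf{Input Constraint:} $\|u(t)\|\le u_{max}$ at all times.

\begin{assumption}
$A+BK_x=A_r$ and $BK_r=B_r$ for some $K_x$ and $K_r$, where $\|K_x\|\le L$ for a known $L>0$.
\end{assumption}

\begin{assumption}
$\|d(t)\|\le\delta u_{max}$ for a known $\delta>0$.
\end{assumption}

\begin{assumption}
At all times, $\|x_r\|\le\mu_r\beta$ and $\|K_xx_r+K_rr\|\le\mu_ru_{max}$.
\end{assumption}

\begin{assumption}
For the true plant, started at $x_0$ with $d=0$, some measurable input gives $\|x\|\le\mu\beta$ and $\|u\|\le\mu u_{max}$ at all times.
\end{assumption}

The fraction $\mu$ is a design parameter, and $\mu=1$ is the feasibility hypothesis of \cite{GB}. The other plants allowed by Assumption 1 need not be feasible. The input condition in Assumption 3 is absent from \cite{GB}, but some such condition is needed. For example, $\dot x=x+u$ with $x_0=0$, $u_{max}=1$ and $\beta=3$ is feasible. Yet it cannot follow a reference tending to $2$, because it diverges once $x>1$.

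\textbf{Control Objective:} Satisfy both constraints and achieve $e=x-x_r\to0$.

A controller is a deterministic causal rule that uses the known data and the signals $x,x_r,r$. It meets a specification if closed-loop solutions exist, extend to all future times, and all satisfy it. Define $C_n$ as the infimum of the numbers $C$ with the following property. For every $(A_r,B,B_r,L,\beta,u_{max})$ of order $n$, one controller meets the objective whenever Assumptions 1--4 hold with $\mu=\mu_r=\delta=1/C$.

\subsection{Preliminaries}
Until Section IV, the variables are scaled so that $\beta=u_{max}=1$. The symbols $B$, $B_r$ and $L$ then refer to the scaled problem.

The first lemma collects classical estimates, none of which depends on the location of the poles. Part (a) is a crude form of the peak gain bound of Boyd and Doyle \cite{BD}. Part (b) is a Bernstein--Walsh inequality \cite{Walsh}, and (c) is a form of Tur\'an's lemma \cite{Turan}.

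\begin{lemma}
Let $\chi$ be a polynomial of degree $q\ge1$, and let $H$ be a proper rational matrix such that $\chi H$ is polynomial. Complex coefficients are allowed.
\begin{enumerate}
\item[(a)] If $\chi$ has no root on $\re s=\sigma$, then on that line $H$ is the bilateral Laplace transform of a measure $h$ with $\int\ee^{-\sigma t}\|dh(t)\|\le21^q[H]_\sigma$. If all roots lie to the left of the line, $h$ is the causal impulse response.
\item[(b)] If $\chi$ is Hurwitz and $0<\sigma'\le\sigma$, then $[H]_{\sigma'}\le(2\sigma/\sigma')^q[H]_\sigma$.
\item[(c)] If $\chi$ is Hurwitz and $t>\tau>0$, there are $q$ times $t_i\in[0,\tau)$ and weights $\gamma_i$ with $\sum|\gamma_i|\le(4\ee t/\tau)^q$ such that $f(t)=\sum\gamma_if(t_i)$ for every solution of $\chi(d/dt)f=0$. The weights are real if $\chi$ is real.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $\sigma=0$ and $[H]_0\le1$. For $\re\lambda<0$, the function $b_\lambda=(s+\bar\lambda)/(s-\lambda)$ has modulus one on the axis. Both $b_\lambda$ and $1/b_\lambda$ are transforms of measures of mass $3$. Suppose that $\chi$ is Hurwitz with a root $\lambda$, and write $H=H(-\bar\lambda)+b_\lambda H_1$. Then $[H_1]_0\le2$, and $H_1\chi/(s-\lambda)$ is polynomial. Since $1+6\cdot7^{q-1}\le7^q$, induction gives mass at most $7^q$. In general, multiply $H$ by factors $b_\lambda$ that reflect its unstable poles. Dividing by them again costs at most $3^q$.

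(b) Multiply $H$ by $\prod(s-\lambda)/(s+\bar\lambda-2\sigma)$, taken over the roots of $\chi$. The result is bounded and analytic in $\re s\le\sigma$, so its norm there is at most $[H]_\sigma$. On $\re s=\sigma'$, each factor has modulus at least $\sigma'/(2\sigma)$.

(c) Put $M=\lceil qt/\tau\rceil$ and $t_i=it/M$. The sequence $f(t_i)$ obeys the recurrence whose characteristic polynomial is $\prod(\zeta-\ee^{\lambda t/M})$. Let $\sum_{i<q}\gamma_i\zeta^i$ be the remainder of $\zeta^M$ modulo this polynomial. Its roots lie in the unit disc, where divided differences of $\zeta^M$ of order $i$ are at most $\binom Mi$ in modulus. Newton's interpolation formula gives
\[
\sum|\gamma_i|\le\sum_{i<q}2^i\binom Mi\le(2\ee M/q)^q,
\]
and $M\le2qt/\tau$.
\end{proof}

A \emph{path} is a pair $\pi=(\xi,v)$ on $[0,\infty)$, with $v$ locally bounded, such that
\begin{equation}
\dot\xi=A_r\xi+Bv.
\end{equation}
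It is \emph{at rest} if $\xi(0)=0$. An undisturbed plant with parameter $K$ follows $\xi$ under the input $v+K\xi$. Accordingly, set
\[
z_K[\pi]=(\xi,\;v+K\xi).
\]
The norm of this pair is taken to be the larger of the norms of its two parts. It is within a factor $\sqrt2$ of the Euclidean norm.

The pair $(A_K,B)$, where $A_K=A_r-BK$, is stabilizable. Let $X_K$ be the stabilizing solution of
\[
A_K^TX+XA_K-XBB^TX+I=0,
\]
which depends continuously on $K$. Put $F_K=-K-B^TX_K$, so that $\bar A_K=A_r+BF_K$ is Hurwitz. Define
\begin{gather*}
w_K[\pi]=v-F_K\xi,\qquad G_K=(sI-\bar A_K)^{-1}B,\\
H_K=\begin{bmatrix}I\\-B^TX_K\end{bmatrix},\quad
J=\begin{bmatrix}0\\I\end{bmatrix},\quad
\Psi_K=J+H_KG_K.
\end{gather*}
Omitting $K$, every path satisfies $\dot\xi=\bar A\xi+Bw$ and $z=H\xi+Jw$. The Riccati equation gives
\begin{equation}
\bar A^TX+X\bar A+H^TH=0,\qquad J^TH+B^TX=0.\label{inner}
\end{equation}
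Hence $\Psi$ is inner, that is, $\Psi(-s)^T\Psi(s)=I$ \cite{ZDG}.

\begin{lemma}
The following hold for every $K$.
\begin{enumerate}
\item[(a)] $\|z_K\|_0\lesssim\|w_K\|_0$ for every path at rest.
\item[(b)] $\|w_K\|_0\lesssim\|z_K\|_0$ for every path.
\item[(c)] For each $\sigma>0$ there is $\sigma'\in(\sigma,2\sigma)$, called \emph{regular for $K$}, such that $\|\Psi_K(-s)\|\lesssim1$ on $\re s=\sigma'$. Moreover, $\|w_K\|_{\sigma'}\lesssim\|z_K\|_{\sigma'}$ for every path at rest with $\|z_K\|_\sigma<\infty$.
\item[(d)] Let $w$ be bounded on $[0,\tau)$. There is a path at rest $R^K_\tau w$, called the \emph{cut-off}, that has $w_K=w$ on $[0,\tau)$, vanishes for $t\ge3\tau$, and satisfies $\|z_K\|_0\lesssim\sup_{[0,\tau)}\|w\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Lemma 1(a) to $\Psi$.

(b) By (\ref{inner}), $\frac{d}{dt}X\xi=-\bar A^TX\xi-H^Tz$ and $w=J^Tz+B^TX\xi$. For bounded $z$, integration gives
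\[
w(t)=J^Tz(t)+\int_0^\infty(H\ee^{\bar A\tau}B)^Tz(t+\tau)\,d\tau.
\]
The kernel is the transposed impulse response of $\Psi$, so Lemma 1(a) applies again.

(c) Let $\lambda_i$ be the eigenvalues of $\bar A$, and let $\alpha_i=-\re\lambda_i$. The function $\Psi(-s)\prod(s+\lambda_i)/(s-\bar\lambda_i)$ is analytic and bounded by one in the right half-plane. For $\re s=\sigma'\in(\sigma,2\sigma)$, therefore,
\[
\|\Psi(-s)\|\le\prod_i\frac{\sigma'+\alpha_i}{|\sigma'-\alpha_i|}
\le\prod_i\Big(1+\frac{4\sigma}{|\sigma'-\alpha_i|}\Big).
\]
The mean over $\sigma'$ of the logarithm of each factor is at most $2\int_0^{1/2}\log(1+4/y)\,dy<4$. So the product is at most $\ee^{4n}$ for some $\sigma'$. On that line the Laplace transforms converge absolutely and satisfy $\hat w=\Psi(-s)^T\hat z$. Lemma 1(a) gives the claim.

(d) By Lemma 1(c), $\ee^{2\tau\bar A}=\sum\gamma_i\ee^{t_i\bar A}$ with $t_i\in[0,\tau)$ and $\sum|\gamma_i|\lesssim1$. Extend $w$ by zero outside $[0,\tau)$, and drive $G_K$ by
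\[
w(t)-\sum\gamma_iw(t-2\tau+t_i).
\]
The added terms are supported in $(\tau,3\tau)$. The state at time $3\tau$ is $(\ee^{2\tau\bar A}-\sum\gamma_i\ee^{t_i\bar A})\xi(\tau)=0$. Part (a) gives the bound.
\end{proof}

From now on, the subscript $*$ stands for $K=K_x$.

\section{Proposed Methodology}
A saturated law makes the plant follow an auxiliary path $\pi_a=(x_a,v_a)$, in the spirit of \cite{KA,LH}. All adaptation takes place in the choice of this path.

\subsection{Input Constraint Satisfaction Using a Saturated Law}
Let $\Lambda=(1+L)\sup_{t\ge0}\|\ee^{A_rt}\|$. The controller first applies $u=0$ for a time $\tau_0>0$. This time is chosen so short that $\|x-x_0\|\le\delta/\Lambda$ throughout, whenever $\|K_x\|\le L$, $\|x_0\|\le1$ and $\|d\|\le\delta$. The clock is set so that this interval is $[-\tau_0,0]$.

Choose $P\ge I$ and $\alpha>0$ with $A_r^TP+PA_r\le-2\alpha P$. Put $x_a(0)=x(0)$ and $e_d=x-x_a$. For $t\ge0$ the input is
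\begin{equation}
u=-\frac{B^TPe_d}{\|B^TPe_d\|+\alpha k_b^2/2},\qquad
k_b(t)=\frac{\delta\,\ee^{-\alpha t/2}}{1+L}.\label{law}
\end{equation}
This law is of Corless--Leitmann type \cite{CL}. It is Lipschitz in $e_d$ on bounded time intervals, so solutions exist and are unique.

\begin{lemma}
If $\|z_*[\pi_a](t)\|\le1-2\delta$ on $[0,T)$, then $\|e_d\|\le k_b$ and $\|x\|\le1$ on $[0,T]$.
\end{lemma}

\begin{proof}
The error obeys $\dot e_d=A_re_d+B(u+f)$, where $f=d-(v_a+K_xx_a)-K_xe_d$. Let $V=e_d^TPe_d$. As long as $V\le k_b^2$, we have $\|f\|\le1$, and so $\dot V\le-2\alpha V+\alpha k_b^2$. Thus
\[
\tfrac{d}{dt}(k_b^2-V)\ge-2\alpha(k_b^2-V).
\]
Since $V(0)=0$, the difference $k_b^2-V$ stays positive. Finally, $\|x\|\le\|x_a\|+k_b\le1$.
\end{proof}

\subsection{State Constraint Satisfaction Using Staged Adaptation}
It remains to keep $z_*[\pi_a]$ within the bound of Lemma 3 without knowing $K_x$. The next lemma supplies one test path that reveals a model error at all frequencies and in all input channels.

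\begin{lemma}
For every $K$ and $\tau>0$ there is a path $\pi_p$, vanishing outside $[2\tau,8\tau]$, with $\|z_K[\pi_p]\|_0\lesssim1$, whose state $\phi$ satisfies
\begin{equation}
[y^TG_K]_{n/\tau}\lesssim\max_t|y^T\phi(t)|\qquad\forall y\in\R^n.\label{probe}
\end{equation}
\end{lemma}

\begin{proof}
Put $\sigma=n/\tau$, and let $g_i$ be column $i$ of $G_K$. The vectors $g_i(s)$ with $\re s=\sigma$ span a subspace of $\mathbb C^n$ of some dimension $q$, where $1\le q\le n$. As in the construction of Fekete points, choose indices $i_j$ and points $s_j$ on this line to maximize
\[
\big|\det\big(g_{i_1}(s_1),\dots,g_{i_q}(s_q)\big)\big|
\prod_{j<l}\Big|\frac{s_j-s_l}{s_j+\bar s_l}\Big|.
\]
The determinant is taken in a fixed basis of the subspace. The maximum is positive, and it is attained because $G_K$ vanishes at infinity. Write
\[
g_i(s)=\sum_jf_{ji}(s)g_{i_j}(s_j),\qquad
b_j(s)=\prod_{l\ne j}\frac{s-s_l}{s+\bar s_l}.
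\]
Cramer's rule and maximality give $[f_{ji}b_j]_\sigma\le|b_j(s_j)|$. The function $f_{ji}b_j$ is stable of degree at most $2n$, and $|b_j|\ge3^{-n}$ on $\re s=\sigma/2$. Lemma 1(b) therefore yields
\begin{equation}
[f_{ji}]_\sigma\le[f_{ji}]_{\sigma/2}\le48^n|b_j(s_j)|.\label{lagr}
\end{equation}

Let $\mathbf e_i$ be the unit vectors of $\R^m$. Define a complex signal $p$ by
\[
\hat p(s)=\frac1{q3^q}\sum_j\frac{b_j(s)}{s+\bar s_j}\,\mathbf e_{i_j}.
\]
Each factor of $b_j$ has an impulse response of mass $3$, so $\|p\|_0\le1$. Let $h=y^TG_Kp$ and $\epsilon=\max_{[0,\tau]}|h|$. The signal $h$ solves a stable equation of order at most $2n$. Lemma 1(c) gives $|h(t)|\le\epsilon(1+(4\ee t/\tau)^{2n})$, and hence
\[
\sigma|\hat h(s_j)|\le\epsilon\big(1+(4\ee/n)^{2n}(2n)!\big)\lesssim\epsilon.
\]
Since $b_l(s_j)=0$ for $l\ne j$, this says that $|b_j(s_j)|\,|y^Tg_{i_j}(s_j)|\lesssim\epsilon$. Together with (\ref{lagr}) and $m\le n$, it gives $[y^TG_K]_\sigma\lesssim\epsilon$.

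Finally, let $\pi_p$ be the sum of $R^K_\tau\re p$ delayed by $2\tau$ and $R^K_\tau\operatorname{Im}p$ delayed by $5\tau$. Then $\epsilon\le2\max|y^T\phi|$, and Lemma 2(d) bounds $z_K[\pi_p]$.
\end{proof}

Fix an integer $N\ge1$ and put
\[
\lambda=8\cdot3^N,\quad T_k=\lambda^kT_0,\quad S_k=3^NT_k,\quad
\sigma_k=\frac{n}{NT_{k+2}}.
\]
With $\kappa=\max_{\|K\|\le L}\|\bar A_K\|$, choose $T_0>0$ so small that
\begin{equation}
\sigma_0\ge\kappa+\frac{2L(\kappa+\|B\|)}{\delta},\qquad
2L(\ee^{\kappa S_0}-1)\le\delta.\label{start}
\end{equation}
Choose $\bar k\ge1$ so large that
\begin{equation}
T_{\bar k}\ge\frac{2(1+L)}{\delta}\int_0^\infty\|\ee^{A_rt}\|\,dt.\label{stop}
\end{equation}
Stage $0$ is $[0,T_1)$, and stage $k$ is $[T_k,T_{k+1})$ for $1\le k<\bar k$. At the beginning of stage $k$, the controller makes three choices.

\textit{Estimate:} Let $\mathcal C_k$ be the set of $K$ with $\|K\|\le L$ for which the record so far solves $\dot x=A_Kx+B(u+d')$ for some $\|d'\|\le\delta$. These sets are convex and decreasing, and they contain $K_x$. Take any $\hat K_k\in\mathcal C_k$, for example the element of least Frobenius norm. On $z,w,F,G,\Psi$ and $R$, the index $k$ stands for $\hat K_k$.

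\textit{Plan:} Among paths that start from $x(0)$ at time $0$, choose $\pi_k=(\xi_k,v_k)$ to minimize $\|z_k[\pi]\|_{\sigma_k}$ to within $\delta$. This problem is convex. Put $\Delta_k=w_k[\pi_{k-1}-\pi_k]$, where $\pi_{-1}=\pi_0$.

\textit{Test:} Take $\pi_p$ and $\phi$ from Lemma 4, with $K=\hat K_k$ and $\tau=S_k$. Let $\rho(a)$ be the largest number such that, for all $y\in\R^n$,
\begin{equation}
\rho(a)\max_t|y^T\phi|\le\max_{[S_k,8S_k]}|y^T(\xi_k+a\phi)|.\label{rho}
\end{equation}
Choose $a_k\in[0,c_0^n\mu/N]$ so that $\rho(a_k)$ is at least half the supremum of $\rho$ on this interval. Here $c_0$ is an absolute constant. This choice prevents the plan from masking the test.

During stage $k$ the auxiliary path is
\begin{equation}
\pi_a=\pi_k+\frac1N\sum_{j=0}^{N-1}R^k_{3^jT_k}\Delta_k+a_k\pi_p.\label{aux}
\end{equation}
Its state is $\xi_{k-1}$ at $T_k$. It equals $\xi_k$ on $[S_k,2S_k]$ and at $T_{k+1}=8S_k$. Thus the pieces join to form a path. For $t\ge T_{\bar k}$, the path is continued by $\dot x_a=A_rx_a+Bv_a$ with
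\begin{equation}
v_a=(1-\eta)v_{\bar k-1}+\eta K_rr,\quad
\eta=\min\{1,\,t/T_{\bar k}-1\}.\label{blend}
\end{equation}
The gain $K_r$ is known, because $B$ and $B_r$ are.

\begin{theorem}
There are absolute constants $c_0$ and $c\ge3$ with the following property. Let (\ref{plant}) and (\ref{ref}) satisfy Assumptions 1--4, and let the integer $N\ge1$ satisfy
\begin{equation}
\Big(1+\frac{c^n}{N}\Big)\mu\le1,\qquad
\delta\le c^{-nN}\mu,\qquad \mu_r\le1-3\delta.\label{cond}
\end{equation}
Then the controller (\ref{law}), (\ref{aux}), (\ref{blend}) achieves the following.
\begin{enumerate}
\item[(i)] $\|x(t)\|\le\beta$ at all times.
\item[(ii)] $\|u(t)\|\le u_{max}$ at all times.
\item[(iii)] The signals $x_a$, $v_a$ and the estimates are bounded. Adaptation and testing end in finite time.
\item[(iv)] $e(t)\to0$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By (\ref{cond}), $\delta\le\mu/N$ and $\mu+\delta\le1$. On $[-\tau_0,0]$ we have $\|x\|\le\mu+\delta$. Shift the trajectory of Assumption 4 to start at time $0$, and add the path $(\ee^{A_rt}(x(0)-x_0),0)$. This gives a path $\pi^\circ$ from $x(0)$ with
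\begin{equation}
\|z_*[\pi^\circ]\|_0\le\mu+\delta,\qquad
\|w_*[\pi^\circ]\|_0\lesssim\mu,\label{oracle}
\end{equation}
where the second bound is Lemma 2(b).

Put $\xi_*(t)=\ee^{\bar A_*t}x(0)$ and $\vartheta=c_1^{-n}/N$, where $c_1\ge1$ is an absolute constant. We prove by induction on $k$ that every $\tilde K\in\mathcal C_k-K_x$ satisfies
\begin{equation}
\begin{gathered}
{}[\tilde KG_*]_{\sigma_k}\le\vartheta,\qquad
\|\tilde K\xi_*\|_{\sigma_k}\le\vartheta\mu,\\
\|\tilde K\xi_*(t)\|\le\vartheta\mu\quad\text{on }[0,S_k].
\end{gathered}\label{hyp}
\end{equation}
The constants are fixed in the order $c_1,c_0,c_2,c$. No implicit constant depends on $k$, $N$ or $c$. We take $c$ large enough that $3\delta\le\vartheta\mu$.

Two explanations of the same record satisfy $\tilde Kx=d'-d$. Hence
\begin{equation}
\|\tilde Kx(t)\|\le2\delta\quad\text{on the recorded interval}.\label{data}
\end{equation}
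For $k=0$ this gives $\|\tilde K\xi_*(t)\|\le2\delta+2L(\ee^{\kappa t}-1)$. By (\ref{start}), the right side is at most $3\delta$ on $[0,S_0]$ and at most $3\delta\ee^{\sigma_0t}$ for all $t$. Also $[\tilde KG_*]_{\sigma_0}\le2L\|B\|/(\sigma_0-\kappa)\le\delta$. So (\ref{hyp}) holds for $k=0$. Now assume it for all indices up to some $k<\bar k$.

\textit{Step 1: The plan is valid for every consistent model.}
A path from $x(0)$ has $\xi=\xi_*+G_*w_*$. By (\ref{hyp}) and Lemma 1(a),
\begin{equation}
\|\tilde K\xi\|_\sigma\lesssim\vartheta(\mu+\|w_*\|_\sigma),\qquad\sigma\ge\sigma_k.\label{err}
\end{equation}
For a path at rest, the term $\mu$ is absent. Apply (\ref{err}) to $\pi^\circ$, which competes with $\pi_k$ in the planning problem. This gives
\begin{equation}
\|z_k[\pi_k]\|_{\sigma_k}\le\mu+\mathcal O(\mu/N).\label{planlevel}
\end{equation}
Let $\sigma'\in(\sigma_k,2\sigma_k)$ be regular for $K_x$, and put $\omega_k=w_*[\pi_k]$. Apply Lemma 2(c) to $\pi_k-\pi^\circ$, and use (\ref{oracle}), (\ref{err}) and (\ref{planlevel}):
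\[
\|\omega_k\|_{\sigma'}\lesssim\mu+\|z_*[\pi_k]\|_{\sigma'}
\lesssim\mu+\vartheta\|\omega_k\|_{\sigma'}.
\]
Likewise, every bounded path at rest satisfies $\|z_*-z_k\|_{\sigma'}\lesssim\vartheta\|z_*\|_{\sigma'}$. All these norms are finite. Fix $c_1$ so that $\vartheta$ times the implicit constant is at most $1/2$ in both estimates. Then
\begin{align}
\|\omega_k\|_{2\sigma_k}&\lesssim\mu,\label{omega}\\
\|z_*\|_{2\sigma_k}&\le2\|z_k\|_0\quad\text{for bounded paths at rest}.\label{transfer}
\end{align}
By (\ref{err})--(\ref{omega}),
\begin{equation}
\|z_K[\pi_k]\|_{2\sigma_k}\le\mu+\mathcal O(\mu/N)\qquad\forall K\in\mathcal C_k.\label{valid}
\end{equation}

\textit{Step 2: The test is informative.}
Write $S=S_k$ and $M=I+(F_*-F_k)G_*$. Expressing a path at rest in both sets of coordinates gives
\[
G_*=G_kM,\qquad
\Psi_kM=\Psi_*+J(\hat K_k-K_x)G_*.
\]
Multiply the second identity by $\Psi_k(-s)^T$, on a line whose abscissa lies in $(n/S,2n/S)$ and is regular for $\hat K_k$. By (\ref{hyp}), $\|M\|\lesssim1$ on this line. With (\ref{probe}), this yields
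\begin{equation}
[y^TG_*]_{2n/S}\lesssim\max_t|y^T\phi|\qquad\forall y\in\R^n.\label{trueprobe}
\end{equation}
Lemma 1(a) and (\ref{omega}) then give
\begin{equation}
\max_{[0,8S]}|y^TG_*\omega_k|\lesssim\mu\max_t|y^T\phi|.\label{background}
\end{equation}

Choose times $t_1,\dots,t_q\in(2S,8S)$ such that the vectors $\phi(t_l)$ form a basis of maximal volume for the span of the values of $\phi$. By Cramer's rule, $\max_t|y^T\phi|\le n\max_l|y^T\phi(t_l)|$.

By Lemma 1(c), for each $j$ there is a functional $\ell_j$ with $\ell_j(\xi_*)=0$ of the following form. It takes the value at $t_j$ and subtracts a combination of values in $[S,2S)$, with real weights of total modulus $\lesssim1$. Since $\phi=0$ on $[S,2S)$,
\[
\ell_j(\xi_k+a\phi)=\ell_j(G_*\omega_k)+a\phi(t_j).
\]
As (\ref{background}) holds for all $y$, we can write $\ell_j(G_*\omega_k)=\sum_lY_{lj}\phi(t_l)$ with $\|Y\|\lesssim\mu$. Fix $c_0\ge1$ so that $\|Y\|\le b$, where $b=c_0^n\mu$.

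The polynomial $\det(Y+aI)$ is monic of degree $q$. By Chebyshev's theorem, its modulus is at least $(b/(4N))^q$ for some $a\in[0,b/N]$. Since $\|Y+aI\|\le2b$, the least singular value of $Y+aI$ is then at least $b(8N)^{-q}$. Thus
\[
\mu\max_l|y^T\phi(t_l)|\lesssim N^n\max_j|y^T\ell_j(\xi_k+a\phi)|.
\]
By the choice of $a_k$, it follows that
\begin{equation}
1/\rho(a_k)\lesssim N^n/\mu.\label{excite}
\end{equation}

\textit{Step 3: The stage is safe.}
Let $k\ge1$. Since $\hat K_k\in\mathcal C_k\subset\mathcal C_{k-1}$, (\ref{valid}) gives $\|z_k[\pi_{k-1}-\pi_k]\|_{2\sigma_{k-1}}\lesssim\mu$. By Lemma 2(c), $\|\Delta_k\|_{4\sigma_{k-1}}\lesssim\mu$. As $\sigma_{k-1}T_{k+1}\le n$, we get $\|\Delta_k(t)\|\lesssim\mu$ on $[0,T_{k+1}]$. For $k=0$, $\Delta_0=0$.

By Lemma 2(d) and (\ref{transfer}), each cut-off in (\ref{aux}) has $\|z_*(t)\|\lesssim\mu$ during the stage. By Lemma 4 and (\ref{transfer}), the test $a_k\pi_p$ has $\|z_*(t)\|\lesssim\mu/N$ there.

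For $t\in[3^jT_k,3^{j+1}T_k)$ with $j<N$, the cut-offs with index below $j$ have vanished. Those with index above $j$ still equal $\pi_{k-1}-\pi_k$. So at each time in the stage, $\pi_a$ is a convex combination of $\pi_{k-1}$ and $\pi_k$, plus the test, plus at most one cut-off divided by $N$.

For $t\le T_{k+2}$, the weight in (\ref{valid}) satisfies $\ee^{2\sigma_kt}\le\ee^{2n/N}\le1+\ee^{2n}/N$. Hence there is an absolute constant $c_2$ such that
\begin{equation}
\|z_*(t)\|\le(1+c_2^n/N)\mu\le1-3\delta\label{safe}
\end{equation}
holds for $\pi_k$ on $[0,T_{k+2}]$ and for $\pi_a$ during stage $k$. The second inequality follows from (\ref{cond}) once $c\ge c_2+3$. The same bound holds in the earlier stages, so Lemma 3 applies on $[0,T_{k+1}]$.

\textit{Step 4: The data restore (\ref{hyp}).}
Let $\tilde K\in\mathcal C_{k+1}-K_x$. By (\ref{data}) and Lemma 3, $\|\tilde Kx_a\|\le4\delta$ on $[0,T_{k+1}]$. Apply (\ref{rho}), (\ref{trueprobe}), (\ref{background}) and (\ref{excite}) to the rows of $\tilde K$. Since $x_a=\xi_*+G_*\omega_k$ on $[S,2S]$, we obtain
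\[
[\tilde KG_*]_{2n/S}\lesssim N^n\delta/\mu,\qquad
\max_{[S,2S]}\|\tilde K\xi_*\|\lesssim N^n\delta.
\]
Put $\Gamma=n/(S\sigma_{k+1})=8N\lambda^2$. Lemma 1(b) and (c) give
\begin{align*}
[\tilde KG_*]_{\sigma_{k+1}}&\lesssim(N\Gamma)^n\delta/\mu,\\
\|\tilde K\xi_*(t)\|&\lesssim N^n\delta\,(t/S)^n,\qquad t\ge S.
\end{align*}
The factor $(t/S)^n$ is at most $\Gamma^n$ on $[S,S_{k+1}]$, and at most $\Gamma^n\ee^{\sigma_{k+1}t}$ for all $t$.

Now $N\Gamma=512N^29^N$ and $\delta/\mu\le c^{-nN}$. For a sufficiently large absolute $c$, the number $(N\Gamma)^n\delta/\mu$ times the implicit constants is therefore at most $\vartheta$, for all $n$ and $N$. On $[0,S]$, the bound $\|\tilde K\xi_*\|\le\vartheta\mu$ is inherited from $\mathcal C_{k+1}\subset\mathcal C_k$. This proves (\ref{hyp}) for $k+1$.

\textit{Step 5: The transfer to the reference is safe.}
For $t\ge T_{\bar k}$, let $e_b=x_a-(1-\eta)\xi_{\bar k-1}-\eta x_r$. Then
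\[
\dot e_b=A_re_b+\dot\eta\,(\xi_{\bar k-1}-x_r),\qquad e_b(T_{\bar k})=0.
\]
The forcing is at most $2/T_{\bar k}$ in norm and vanishes after $2T_{\bar k}$. By (\ref{stop}), $\|e_b\|\le\delta/(1+L)$. The bound $\|z_*\|\le1-3\delta$ holds for $\pi_{\bar k-1}$ up to $2T_{\bar k}$ by (\ref{safe}), and for $(x_r,K_rr)$ by (\ref{cond}). Hence $\|z_*[\pi_a]\|\le1-2\delta$ for all $t\ge0$, and Lemma 3 proves (i).

(ii) This is built into (\ref{law}).

(iii) The bound on $z_*[\pi_a]$ gives $\|x_a\|\le1$ and $\|v_a\|\le1+L$. The estimates have norm at most $L$, and the last stage ends at $T_{\bar k}$.

(iv) For $t\ge2T_{\bar k}$ we have $e=e_d+e_b$. The first term is bounded by $k_b$, and the second solves $\dot e_b=A_re_b$. Both tend to zero.
\end{proof}

The bound $L$ affects the schedule and the gain, but it does not appear in (\ref{cond}). The choice $N=1$ gives the upper bound in (\ref{main}), as shown in Section IV. At the other extreme, any $\mu=\mu_r<1$ is allowed with $N=\lceil c^n\mu/(1-\mu)\rceil$ and $\delta=c^{-nN}\mu$. This threshold depends only on $n$ and $\mu$; it is not claimed to be sharp.

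\section{Worst-Case Examples}
The examples below have $r=0$ and $x_r=0$, and the limits are no longer normalized. Each hides a growing signal behind a transmission zero, a mechanism known from zero dynamics attacks \cite{Teixeira}. The first shows that the exponential dependence on $n$ is unavoidable.

\begin{theorem}
For each $n\ge3$ there are three controllable single-input plants, with a common initial state, that satisfy Assumption 1 with common $A_r$, $B$ and $L=4$, and have the following properties.
\begin{enumerate}
\item[(i)] Each plant, if known, is kept bounded by a linear feedback with $|u|\le2$, for all $|d|\le1$.
\item[(ii)] No single controller with $|u|\le u_{max}=\frac12\ee^{(n-2)/5}$ keeps all three bounded for all $|d|\le0.9^{\,n-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $q=n-2$ and $0<\epsilon<2^{-q}$. For $\gamma\in\{0,\pm1\}$ consider
\begin{equation}
\begin{aligned}
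\dot x_1&=x_1+2\gamma(y_1-y_0)+u+d,\\
\dot y_j&=-y_j+2y_{j+1},\qquad 0\le j<q,\\
\dot y_q&=-y_q+\epsilon x_1,
\end{aligned}\label{example}
\end{equation}
with $x_1(0)=0$ and $y_j(0)=1$. These plants are controllable. Replacing the first equation by $\dot x_1=-x_1$ defines a Hurwitz $A_r$, and then $\|K_x\|\le\sqrt{12}$. The variable $\zeta=x_1-\gamma y_0$ obeys
\begin{equation}
\dot\zeta=\zeta+u+d.\label{mode}
\end{equation}

(i) The feedback $u=-2\zeta$ keeps $|\zeta|\le1$. The remaining dynamics have the characteristic polynomial $(s+1)^{q+1}-\gamma\epsilon2^q$, which is Hurwitz.

(ii) Put $T=q/5$. For $\epsilon=0$,
\[
y_0=\ee^{-t}\sum_{j\le q}\frac{(2t)^j}{j!},\qquad
2(y_1-y_0)=-2\ee^{-t}\frac{(2t)^q}{q!}.
\]
Use $q!>2(q/\ee)^q$ and $0.4\,\ee^{0.8}<0.9$ in the second expression. In the first, use Markov's inequality for a Poisson variable of mean $2T$. This gives
\begin{equation}
\max_{[0,T]}2|y_1-y_0|<0.9^{\,q},\qquad y_0(T)>\tfrac12\ee^T.\label{hidden}
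\end{equation}

Run any controller with $|u|\le u_{max}$ on the plant $\gamma=0$, with $d=0$. Then $|x_1|\le\ee^Tu_{max}$ on $[0,T]$. So (\ref{hidden}) persists for some $\epsilon>0$ that depends only on $n$. The plants $\gamma=\pm1$ produce the same record under the admissible disturbances $d=-2\gamma(y_1-y_0)$. For one of them, $|\zeta(T)|\ge y_0(T)>u_{max}$. With $d=0$ afterwards, (\ref{mode}) diverges.
\end{proof}

\begin{corollary}
The bounds (\ref{main}) hold. In particular, $C_n=2^{\Theta(n)}$.
\end{corollary}

\begin{proof}
For the upper bound, apply Theorem 1 with $N=1$, $\mu=(1+c^n)^{-1}$ and $\delta=\mu_r=c^{-n}\mu$. Feasibility at the fraction $\delta$ implies feasibility at the fraction $\mu$. For the lower bound, take $C=u_{max}/2$ in Theorem 2, and take $\beta$ large. Assumptions 1--4 then hold with all fractions equal to $1/C$, and every controller fails.
\end{proof}

For comparison, $C=4$ suffices for every $n$ when the plant is known. One lets $\pi_a$ follow the trajectory of Assumption 4, and uses Lemma 3 and Step 5. The exponential factor is thus due to the unknown parameters. The last result shows that the disturbance has to be matched.

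\begin{theorem}
Suppose that a second disturbance $d_2$ may enter outside the range of $B$. For every $\theta>0$ there are three plants of order three, starting at the origin and satisfying Assumption 1 with common $A_r$ and $B$, with the following properties. Each plant, if known, can be kept bounded with $|u|\le2$ for all $|d|,|d_2|\le1$. No single controller with $u_{max}<\theta/2$ keeps all three bounded for all such disturbances.
\end{theorem}

\begin{proof}
In (\ref{example}) take $q=1$ and $\gamma\in\{0,\pm\theta\}$, and replace $\epsilon x_1$ by $d_2$. Equation (\ref{mode}) still holds, so $u=-2\zeta$ serves when $\gamma$ is known.

Fix a smooth $g$ that vanishes near $0$ and equals $\ee^t$ for $t\ge1$. For small $\varrho>0$, the disturbance $d_2=\varrho(\ddot g+2\dot g+g)/2$ produces $y_0=\varrho g$. The disturbance $d=-\gamma\varrho(\dot g-g)$ makes the three records identical. For $t\ge1$ we have $d=0$ and $d_2=2\varrho\ee^t$. If $\varrho$ is small enough, both are admissible until the time $T$ at which $y_0(T)=1/2$. Set them to zero afterwards. For one sign of $\gamma$, $|\zeta(T)|\ge\theta/2>u_{max}$, and (\ref{mode}) diverges.
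\end{proof}

\section{Conclusion}
For linear plants with measured state, known input matrix, matched uncertainty with a known bound, and matched disturbances, feasibility of the true plant suffices for constrained MRAC once it is strengthened by a factor $2^{\Theta(n)}$, with the reference and the disturbance within the same margin. No other feature of the plant or of the uncertainty enters this factor. With unmatched disturbances no such factor exists.

The controller establishes what is achievable and is not offered as a practical design. Its constants are large, its plans solve convex problems over an infinite horizon, and the gain in (\ref{law}) grows with time. The base of the exponential, the best disturbance threshold as $\mu\to1$, and the case of an unknown input matrix remain open.

\end{document}
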